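\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}

\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\depth}{depth}
\newcommand{\Schur}{\mathcal{S}}
\newcommand{\Sdiag}{\mathcal{S}_{\mathrm{diag}}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Thresholds for the Depth-Independent Convergence of Multi-level Cycles on Positive Definite Tree-Coupled Schur Complements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hansknecht, Heinzelreiter, Pearson, and Potschka proposed multi-level cycles for the Schur complement of a tree-coupled saddle-point system, with nested sets of tree vertices as coarse spaces. We determine how fast these cycles converge when the Schur complement is positive definite. With block-diagonal post-smoothing, the symmetrization of each of the V-, F-, and W-cycles is spectrally equivalent, with absolute constants, to an exact solve with a shifted Schur complement: a diagonal block that is smoothed $n$ times per cycle is multiplied by $1+1/n$. We deduce the order of the worst-case number of cycles among all systems whose two-level convergence factors are at most $\sigma$. It is bounded independently of the depth of the tree precisely when $\sigma<1/2$ for the V-cycle, $\sigma\le 1/2$ for the F-cycle, and $\sigma<2/3$ for the W-cycle. The general algebraic bound for the W-cycle requires $\sigma<1/2$. Scalar consensus problems attain the worst-case orders.
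\end{abstract}

\section{Introduction}

A symmetric saddle-point system
\begin{equation}\label{eq:system}
\begin{pmatrix}\mathcal{B}&\mathcal{C}^T\\ \mathcal{C}&-\mathcal{D}\end{pmatrix}
\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}h\\f\end{pmatrix}
\end{equation}
is \emph{tree-coupled} if the blocks $x_i$ belong to the vertices of a rooted tree and the blocks $y_k$ to its arcs $a_k=(i,j)$, which point away from the root. Here $\mathcal{B}=\blkdiag(B_i)$, $\mathcal{D}=\blkdiag(D_k)$, and $(\mathcal{C}x)_k=C_k^+x_i-C_k^-x_j$. Hansknecht, Heinzelreiter, Pearson, and Potschka~\cite{source} developed solvers for such systems and applied them to scenario trees, multiple shooting, and domain decomposition. Their most successful preconditioners on deep trees are multi-level (ML) cycles for the Schur complement $\Schur=\mathcal{C}\mathcal{B}^{-1}\mathcal{C}^T+\mathcal{D}$. These pass from one level to the next by adding a generation of vertices, prolongate by padding with zeros, and post-smooth with an undamped block Jacobi step. The analysis in~\cite{source} establishes convergence without a rate. We ask when the rate is independent of the depth of the tree, and what the choice of cycle contributes.

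General multigrid theory gives a partial answer. Notay~\cite{notay} showed that a symmetric W-cycle has convergence factor at most $\sigma/(1-\sigma)$ if all two-level factors are at most $\sigma<1/2$; see~\cite{xuzhang} for refinements. With $m$ recursive calls, the underlying recursion $\sigma_j\le\sigma+(1-\sigma)\sigma_{j-1}^m$ gives a uniform bound for $\sigma<1-1/m$. Results for V-cycles~\cite{bp,napov} and F-cycles~\cite{mandel} use further approximation or stability properties. Polynomial acceleration of the recursive calls tolerates larger two-level factors~\cite{amli}, but changes the cycle. Another approach compares a product of orthogonal projections with their sum~\cite{aav,gm,gao}. The resulting convergence guarantees deteriorate with the number of non-commuting factors, which is unbounded here because coarse vertices are relaxed many times. For the related problem of Gibbs sampling in hierarchical Gaussian models, Zanella and Roberts~\cite{zanella} derive rates from a random walk on the tree under structural assumptions on the coefficients.

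In this paper we give a two-sided description of the cycles that holds for every positive definite $\Schur$. If vertex $i$ takes part in $n(i)$ block-diagonal smoothing steps, then the symmetrized cycle is spectrally equivalent to the inverse of
\begin{equation}\label{eq:shift}
\Schur+\blkdiag\bigl(\Schur_{i,i}/n(i)\bigr).
\end{equation}
The constants depend neither on the tree nor on the blocks (Theorem~\ref{thm:main}). In terms of a bound $\sigma$ on the two-level factors, this yields the conditions
\[
\sigma<\tfrac12\ \ \text{(V-cycle)},\qquad
\sigma\le\tfrac12\ \ \text{(F-cycle)},\qquad
\sigma<\tfrac{m}{m+1}\ \ \text{($m$ recursive calls)}
\]
for depth-independent convergence. Each is necessary in the worst case, and we find the order of growth when it fails (Theorem~\ref{thm:depth}). Compared with the recursion above, the tree structure thus saves exactly one recursive call. The thresholds are the same for the super-node smoother of~\cite{source}, subject to Assumption~\ref{ass:super} below.

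\subsection{Notation and Definitions}

Let $K\ge1$ be the height of the tree. As in~\cite{source}, the variables $y_k$ of the arcs leaving an inner vertex $i$ form one block, and $\Sdiag=\blkdiag(\Schur_{i,i})$. For $l=1,\dots,K$, \emph{layer} $l$ consists of the inner vertices of depth $l-1$ in the \emph{Bottom-Up} method and of depth $K-l$ in the \emph{Top-Down} method. \emph{Level} $j$ is the union of the first $j$ layers.

Two blocks are coupled in $\Schur$ only if their vertices are adjacent. Hence
\[
S:=\Sdiag^{-1/2}\Schur\Sdiag^{-1/2}
\]
is block tridiagonal with respect to the layers, with $S_{l,l}=\I$. The methods are invariant under this scaling, so we work with $S$. We write $v_l$ for the part of a vector in layer $l$, $P_j$ for the coordinate projection onto level $j$, and $\|v\|_A^2=\ip{Av}{v}$. Norms without a subscript are Euclidean.

A \emph{step on level $j$} maps the error $e$ to $e-G_jP_jSe$. For the \emph{block-diagonal smoother}, $G_j=\I$. The \emph{super-node smoother} merges the vertices of maximal height in level $j\ge2$ with their children. It therefore joins layers $1$ and $2$ (Bottom-Up) or layers $j-1$ and $j$ (Top-Down) into one block, and $G_j$ is the inverse of the resulting block-diagonal part of $S$. On level $1$ both smoothers are the exact solve.

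A \emph{schedule} is a list $(j_1,\dots,j_T)$ of the levels of successive steps, with largest entry $K$. Starting from $V_1=F_1=W_1=(1)$, let
\[
V_j=(V_{j-1},j),\qquad F_j=(F_{j-1},V_{j-1},j),\qquad
W_j=(\underbrace{W_{j-1},\dots,W_{j-1}}_{m\text{ times}},j).
\]
The V-, F-, and W$^{(m)}$-cycles have the schedules $V_K$, $F_K$, and $W_K$ (cf.~\cite{avnat}). Here $m\ge2$, and $m=2$ gives the W-cycle. These schedules, and their repetitions, are \emph{admissible}, meaning that $j_1=1$ and $j_t\in\{1,j_{t-1}+1\}$. For any schedule we set
\[
n_l:=\#\{t: j_t\ge l\},\qquad \Lambda:=\blkdiag(n_1^{-1}\I,\dots,n_K^{-1}\I).
\]
With $d=K-l+1$, the three cycles have
\begin{equation}\label{eq:counts}
n_l=d,\qquad n_l=\frac{d(d+1)}2,\qquad n_l=\frac{m^d-1}{m-1},
\end{equation}
respectively. For a scalar sequence $\eta$ we also write $\|\eta\|_\Lambda^2=\sum_l\eta_l^2/n_l$.

The iteration matrix of a schedule is $E=\I-\Psi S$, where $\Psi$ is the ML preconditioner. Its \emph{symmetrization} $\overline\Psi:=\Psi+\Psi^T-\Psi^TS\Psi$ is applied by running the schedule forwards and then backwards, and satisfies
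\begin{equation}\label{eq:sym}
\ip{\overline\Psi Se}{Se}=\|e\|_S^2-\|Ee\|_S^2.
\end{equation}
We measure convergence by $N:=\min\{k:\|E^k\|_S^2\le1/2\}$.

Lastly, let $\gamma_l$ be the cosine of the angle, in the inner product given by $S$, between layer $l$ and level $l-1$. Set $\gamma_1=0$ and $\gamma:=\max_l\gamma_l<1$. An exact solve on level $l-1$ followed by a block-diagonal step on level $l$ amounts to successive exact solves on these two subspaces. Thus $\gamma_l^2$ is the convergence factor of the symmetrized two-level method on level $l$.

\subsection{Assumptions}

Two assumptions are in force throughout. The first is that of~\cite{source}.

\begin{ass}\label{ass:spd}
The matrix $\mathcal{B}$ is non-singular and $\Schur\succ0$.
\end{ass}

\begin{ass}\label{ass:super}
Whenever the super-node smoother is combined with the Top-Down method, all leaves have the same depth.
\end{ass}

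The second ensures that the vertices of maximal height in a level form a whole layer, as described above. With the block-diagonal smoother the tree is arbitrary.

Under Assumption~\ref{ass:spd} we have $\|\I-S\|<1$ by~\cite[Thm.~4.1]{source}, and $\|S_{l-1,l}\|\le\gamma$ by the definition of $\gamma$. The Cholesky factor in $S=U^TU$ is block upper bidiagonal and maps each level onto itself. For $v$ in layer $l$ we have $\|U_{l-1,l}v\|^2+\|U_{l,l}v\|^2=\|v\|^2$. It follows that
\begin{equation}\label{eq:chol}
\|U_{l-1,l}\|=\gamma_l,\qquad \|U_{l,l}v\|^2\ge(1-\gamma_l^2)\|v\|^2.
\end{equation}

\section{Smoothing Steps}

A \emph{trajectory} of a schedule is any sequence $e_0,\dots,e_T$ whose increments $\delta_t:=e_{t-1}-e_t$ are supported on level $j_t$. Its \emph{activity} is
\[
\Gamma:=\sum_{t=1}^T\max\bigl\{\|\delta_t\|^2,\ \|P_{j_t}Se_{t-1}\|^2\bigr\}.
\]
Layer $l$ changes at most $n_l$ times, so the Cauchy--Schwarz inequality gives
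\begin{equation}\label{eq:variation}
\sum_{l=1}^K\frac1{n_l}\Bigl(\sum_t\|\delta_{t,l}\|\Bigr)^2\le\Gamma.
\end{equation}

An undamped Jacobi step may hardly reduce the energy of an error with a large residual, since $\I-S$ can have eigenvalues close to $-1$. This does not happen within an admissible schedule. The reason is a variant of the classical relation between the Jacobi and red--black Gauss--Seidel methods~\cite{young}.

\begin{lem}\label{lem:energy}
Let $\omega:=1$ for the block-diagonal smoother and $\omega:=1-\gamma$ for the super-node smoother. The errors produced by an admissible schedule satisfy
\[
\|e_0\|_S^2-\|e_T\|_S^2\ge\omega\,\Gamma.
\]
\end{lem}

\begin{proof}
The smoother on level $j$ divides the layers $1,\dots,j$ into consecutive blocks. Let $Z_j$ be the union of every second block, beginning with the one containing $j$. For instance, $Z_j=\{j,j-2,\dots\}$ for the block-diagonal smoother and $Z_j=\{j,j-1,j-3,j-5,\dots\}$ for the Top-Down super-node smoother. In all cases $\{1,\dots,j\}\setminus Z_j\subseteq Z_{j-1}$ for $j\ge2$.

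We show by induction that $Se_t$ vanishes on $Z:=Z_{j_t}$. The vector $\rho:=P_{j_t}Se_{t-1}$ is supported on $Z$. This is trivial if $j_t=1$, and otherwise follows from $j_{t-1}=j_t-1$ and the inclusion above. The blocks of $Z$ are pairwise non-adjacent. Hence $\delta_t$ is supported on $Z$ and equals $S_Z^{-1}\rho$ there, where $S_Z$ is the principal submatrix of $S$ on $Z$. This proves the claim and gives
\[
\|e_{t-1}\|_S^2-\|e_t\|_S^2=\ip{S_Z\delta_t}{\delta_t}=\ip{S_Z^{-1}\rho}{\rho}.
\]
For the block-diagonal smoother $S_Z=\I$. For the super-node smoother the spectrum of $S_Z$ lies in $[1-\gamma,1+\gamma]$, and $1/(1+\gamma)\ge1-\gamma$. Summing over $t$ completes the proof.
\end{proof}

\section{Spectral Equivalence}

We now show that the activity of an arbitrary trajectory controls its initial residual:
\begin{equation}\label{eq:key}
\|Se_0\|^2_{(S+\Lambda)^{-1}}\le C_0\,\Gamma.
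\end{equation}
This is a property of the schedule alone and does not involve the smoother. We make no attempt to optimize $C_0$.

\subsection{The V- and W-Cycles}

The proof decomposes a test vector along the schedule, as in the theory of subspace corrections~\cite{xz}. To obtain the weights $1/n_l$, we apply the cycle to the test vector itself and fade out the iterates, at a separate speed in each layer.

\begin{lem}\label{lem:vw}
Estimate~\eqref{eq:key} holds for all trajectories of the V-cycle with $C_0=34$, and for all trajectories of the W$^{(m)}$-cycle with $C_0=76m$.
\end{lem}

\begin{proof}
We first construct numbers $1=\theta_{0,l}\ge\dots\ge\theta_{T,l}=0$ such that $\theta_{t,l}=\theta_{t-1,l}$ for $l>j_t$ and
\begin{equation}\label{eq:fade}
\theta_{t-1,l}-\theta_{t,l}\le\frac{a}{n_l},\qquad
|\theta_{t,l+1}-\theta_{t,l}|\le\frac{b}{\sqrt{n_ln_{l+1}}}.
\end{equation}
For the V-cycle let $\theta_{t,l}=\min\{1,(K-t)/n_l\}$. Then $\theta_{t,l+1}-\theta_{t,l}$ vanishes for $t<l$ and equals $(K-t)/(n_ln_{l+1})\le1/n_l$ for $t\ge l$. So we may take $a=b=1$.

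For the W$^{(m)}$-cycle let $q_{t,l}$ count the entries equal to $l$ among $j_1,\dots,j_t$, and let $\theta_{t,l}=1-q_{t,l}/m^{K-l}$. Since $0\le q_{t,l}-mq_{t,l+1}\le m$ and $n_l\le2m^{K-l}$, we may take $a=2$ and $b=2\sqrt m$.

Fix a vector $g$. Let $g_0=g,g_1,\dots,g_T$ be the errors produced from it with the block-diagonal smoother, and put
\[
\varepsilon_t:=g_{t-1}-g_t=P_{j_t}Sg_{t-1},\qquad \hat g_l:=\max_t\|g_{t,l}\|.
\]
Lemma~\ref{lem:energy}, inequality~\eqref{eq:variation}, and $P_{j_t}Sg_t=P_{j_t}(\I-S)\varepsilon_t$ give
\begin{equation}\label{eq:test}
\sum_t\|\varepsilon_t\|^2\le\|g\|_S^2,\qquad
\|\hat g\|_\Lambda\le\|g\|_\Lambda+\|g\|_S,\qquad
\|P_{j_t}Sg_t\|\le\|\varepsilon_t\|.
\end{equation}
Define $u_{t,l}:=\theta_{t,l}g_{t,l}$, so that $u_0=g$ and $u_T=0$. We have
\begin{align*}
(u_{t-1}-u_t)_l&=\theta_{t-1,l}\,\varepsilon_{t,l}+(\theta_{t-1,l}-\theta_{t,l})g_{t,l},\\
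(Su_t)_l&=\theta_{t,l}(Sg_t)_l+\sum_{l'=l\pm1}(\theta_{t,l'}-\theta_{t,l})S_{l,l'}g_{t,l'}.
\end{align*}
In particular $u_{t-1}-u_t$ is supported on level $j_t$. There are $n_l$ indices $t$ with $j_t\ge l$, so~\eqref{eq:fade} and~\eqref{eq:test} imply
\begin{align*}
\Bigl(\sum_t\|u_{t-1}-u_t\|^2\Bigr)^{1/2}&\le\|g\|_S+a\|\hat g\|_\Lambda,\\
\Bigl(\sum_t\|P_{j_t}Su_t\|^2\Bigr)^{1/2}&\le\|g\|_S+2b\|\hat g\|_\Lambda.
\end{align*}
Telescoping the products $\ip{u_t}{Se_t}$ now yields
\begin{align*}
\ip{g}{Se_0}&=\sum_t\Bigl(\ip{u_{t-1}-u_t}{P_{j_t}Se_{t-1}}+\ip{P_{j_t}Su_t}{\delta_t}\Bigr)\\
&\le\sqrt\Gamma\,\bigl((2+a+2b)\|g\|_S+(a+2b)\|g\|_\Lambda\bigr).
\end{align*}
As $g$ is arbitrary, \eqref{eq:key} holds with the constant $(2+a+2b)^2+(a+2b)^2$. This equals $34$ for the V-cycle and $20+48\sqrt m+32m\le76m$ for the W$^{(m)}$-cycle.
\end{proof}

\subsection{The F-Cycle}

The F-cycle is a succession of V-cycles of growing size, $F_K=(V_1,\dots,V_K)$. The weights suited to it vary between layers by about $n_l^{-1/2}$, which is too much for~\eqref{eq:fade}. We therefore place them on the entries of $Uv$ and absorb the resulting commutators into a larger shift. The argument is a discrete version of the local energy (Caccioppoli) estimates for parabolic equations.

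\begin{lem}\label{lem:f}
Estimate~\eqref{eq:key} holds for all trajectories of the F-cycle with $C_0=10^5$.
\end{lem}

\begin{proof}
Throughout, $d=K-l+1$ and $s=j-l+1$, so that $1\le s\le d$ for $l\le j\le K$.

\emph{1. Preparation.}
Let $x_0=e_0$, let $x_j$ be the vector reached at the end of $V_j$, and let $\xi_j=x_{j-1}-x_j$. Write $\Gamma=\sum_j\Gamma_j$, where $\Gamma_j$ is the contribution of $V_j$. For $v$ supported on level $j$ put $|v|_j^2:=\sum_{l\le j}\|v_l\|^2/s$. For all such $v$,
\begin{equation}\label{eq:vj}
|\xi_j|_j^2\le\Gamma_j,\qquad
|\ip{v}{Sx_{j-1}}|\le6\sqrt{\Gamma_j}\,\bigl(\|v\|_S^2+|v|_j^2\bigr)^{1/2}.
\end{equation}
The first inequality follows from~\eqref{eq:variation} for $V_j$. For the second, let $S^{(j)}$ be the principal submatrix of $S$ on level $j$. During $V_j$, the vectors $(S^{(j)})^{-1}P_jSe_t$ have the same increments as the $e_t$ and the same residuals on level $j$. We apply Lemma~\ref{lem:vw} to them, with $S^{(j)}$ in place of $S$.

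Now define
\[
w_0:=(S+64\Lambda)^{-1}Se_0,\qquad w_j:=w_{j-1}-\xi_j,\qquad z_j:=Uw_j,
\]
so that
\begin{equation}\label{eq:w}
Sw_j+64\Lambda w_0=Sx_j.
\end{equation}
Let $\eta_l:=\sum_j\|\xi_{j,l}\|$ and $\hat w_l:=\max_j\|w_{j,l}\|$, and put $X:=\|w_0\|_\Lambda$ and $\hat X:=\|\hat w\|_\Lambda$. By~\eqref{eq:variation},
\begin{equation}\label{eq:eta}
\|\eta\|_\Lambda^2\le\Gamma,\qquad \hat X^2\le2X^2+2\Gamma.
\end{equation}
For $\Phi=\blkdiag(\varphi_l\I)$ we shall use the product rule
\begin{equation}\label{eq:product}
(U\Phi v)_l=\varphi_l(Uv)_l+(\varphi_{l+1}-\varphi_l)U_{l,l+1}v_{l+1},
\end{equation}
where $\|U_{l,l+1}\|\le1$ and the last term is absent for $l=K$.

\emph{2. Weights.}
Let
\[
\mu_{j,l}:=\frac{3s(s+1)}{d(d+1)(d+2)}\quad(j\ge l),\qquad
\mu_{j,l}:=0\quad(j<l),\qquad
\theta_{j,l}:=\sum_{i>j}\mu_{i,l}.
\]
Then $\sum_j\mu_{j,l}=1$, and for $j\ge l$ we have
\begin{equation}\label{eq:mu1}
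s\,\mu_{j,l}\le3,\qquad \frac{\mu_{j,l}}s\le\frac3{2n_l}.
\end{equation}
For $l<K$ and $j\ge l$, direct computation gives
\begin{equation}\label{eq:mu2}
\theta_{j,l+1}-\theta_{j,l}=\frac{d-s}{d-1}\,\mu_{j,l},\qquad
\mu_{j,l+1}-\mu_{j,l}=\frac{3s-2d-1}{(s+1)(d-1)}\,\mu_{j,l}.
\end{equation}
The first fraction lies in $[0,1]$, and the second has modulus at most $2/(s+1)$. Consequently,
\begin{equation}\label{eq:mu3}
\sum_{j\ge l}\frac{(\mu_{j,l+1}-\mu_{j,l})^2}{\mu_{j,l}}\le\frac{12}{(d+1)(d+2)}\le\frac6{n_{l+1}}.
\end{equation}
Write $M_j=\blkdiag(\mu_{j,l}\I)$ and $\Theta_j=\blkdiag(\theta_{j,l}\I)$.

\emph{3. The averaged energy.}
We bound $A:=\sum_j\ip{M_jz_{j-1}}{z_{j-1}}$ by testing~\eqref{eq:w} with the vectors $v_j:=M_jw_{j-1}$, which are supported on level $j$. By~\eqref{eq:product} and~\eqref{eq:mu3}, $Uv_j=M_jz_{j-1}+c_j$, where $c_j$ is supported on level $j$ and
\[
\sum_j\sum_{l\le j}\frac{\|c_{j,l}\|^2}{\mu_{j,l}}\le6\hat X^2.
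\]
Using also $\mu_{j,l}\le1$ and~\eqref{eq:mu1}, we obtain
\[
\sum_j\ip{v_j}{Sw_{j-1}}\ge A-\sqrt{6A}\,\hat X,\qquad
\sum_j\bigl(\|v_j\|_S^2+|v_j|_j^2\bigr)\le2A+14\hat X^2.
\]
The vector $\sum_jv_{j,l}$ is a convex combination of the $w_{j-1,l}$, so its distance from $w_{0,l}$ is at most $\eta_l$. Hence $\sum_j\ip{v_j}{\Lambda w_0}\ge X^2-X\sqrt\Gamma$. Together with~\eqref{eq:vj}, \eqref{eq:w}, and~\eqref{eq:eta}, these bounds give
\begin{align*}
A+64X^2&\le\sqrt{6A}\,\hat X+64X\sqrt\Gamma+6\sqrt{\Gamma(2A+14\hat X^2)}\\
&\le\Bigl(\frac A4+6\hat X^2\Bigr)+(32X^2+32\Gamma)+\Bigl(\frac A4+2\hat X^2+72\Gamma\Bigr)\\
&\le\frac A2+48X^2+120\Gamma.
\end{align*}
Therefore
\begin{equation}\label{eq:avg}
A+32X^2\le240\,\Gamma.
\end{equation}

\emph{4. The initial energy.}
We have $\Theta_0=\I$, $\Theta_K=0$, $\Theta_{j-1}=\Theta_j+M_j$, and $z_j=z_{j-1}-U\xi_j$. With $Q_j:=\ip{\Theta_jU\xi_j}{U\xi_j}$, telescoping the products $\ip{\Theta_jz_j}{z_j}$ gives
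\begin{equation}\label{eq:tele}
\|z_0\|^2=A+\sum_j\bigl(2\ip{\Theta_jU\xi_j}{z_{j-1}}-Q_j\bigr).
\end{equation}
By~\eqref{eq:product} and~\eqref{eq:mu2}, $U\Theta_j\xi_j=\Theta_jU\xi_j+c'_j$ with $\|c'_{j,l}\|\le\mu_{j,l}\|\xi_{j,l+1}\|$. So $c'_j$ is supported on the layers $l<j$, and~\eqref{eq:vj} and~\eqref{eq:mu1} yield
\[
\sum_{l<j}\frac{\|c'_{j,l}\|^2}{\mu_{j,l}}\le3\Gamma_j,\qquad
\|\Theta_j\xi_j\|_S^2+|\Theta_j\xi_j|_j^2\le2Q_j+7\Gamma_j.
\]
By~\eqref{eq:w},
\[
2\ip{\Theta_jU\xi_j}{z_{j-1}}
=2\ip{\Theta_j\xi_j}{Sx_{j-1}}-128\ip{\Theta_j\xi_j}{\Lambda w_0}-2\ip{c'_j}{z_{j-1}}.
\]
By~\eqref{eq:vj}, the first term on the right is at most
\[
12\sqrt{\Gamma_j(2Q_j+7\Gamma_j)}\le Q_j+76\Gamma_j.
\]
Summed over $j$, the second is at most $128X\sqrt\Gamma\le64X^2+64\Gamma$, and the third is at most $2\sqrt{3\Gamma A}\le A+3\Gamma$. Inserting these bounds into~\eqref{eq:tele} and using~\eqref{eq:avg}, we find
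\[
\|Se_0\|^2_{(S+64\Lambda)^{-1}}=\|z_0\|^2+64X^2\le2A+128X^2+143\Gamma\le1103\,\Gamma.
\]
The lemma follows because $(S+\Lambda)^{-1}\preceq64(S+64\Lambda)^{-1}$.
\end{proof}

\subsection{Convergence}

We can now prove the first main result. In the original variables, $S+\Lambda$ is the matrix~\eqref{eq:shift}.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{ass:spd} and~\ref{ass:super}, the V-, F-, and W$^{(m)}$-cycles of the Bottom-Up and Top-Down methods satisfy
\[
\frac{\omega}{C_0}\,(S+\Lambda)^{-1}\preceq\overline\Psi\preceq\frac4\omega\,(S+\Lambda)^{-1},
\]
with $C_0=34$, $10^5$, and $76m$, respectively. Here $\omega=1$ for the block-diagonal smoother and $\omega=1-\gamma$ for the super-node smoother. The upper bound holds for every admissible schedule.
\end{thm}

\begin{proof}
The lower bound follows from~\eqref{eq:sym} and Lemmas~\ref{lem:energy}, \ref{lem:vw}, and~\ref{lem:f}. For the upper bound, let $v=e-Ee$ and
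\[
\Delta:=\|e\|_S^2-\|Ee\|_S^2=2\ip{Se}{v}-\|v\|_S^2.
\]
Lemma~\ref{lem:energy} and~\eqref{eq:variation} give $\Delta\ge\omega\|v\|_\Lambda^2$. Hence
\[
\Delta=2\Delta-\Delta\le4\ip{Se}{v}-\omega\|v\|_{S+\Lambda}^2\le\frac4\omega\|Se\|^2_{(S+\Lambda)^{-1}}.\qedhere
\]
\end{proof}

The upper bound is a variant of Gao's inequality for products of projections~\cite{gao}. The matching lower bound shows that no admissible schedule with the same counts $n_l$ improves on these cycles by more than a constant factor. The proofs use only that $S$ is positive definite and block tridiagonal with identity diagonal blocks.

\begin{cor}\label{cor:rate}
In the setting of Theorem~\ref{thm:main}, let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $\Lambda^{-1}S$, and let
\[
H:=\frac1{\lambda_1}=\max_{v\ne0}\frac{\|v\|_\Lambda^2}{\|v\|_S^2}.
\]
\begin{enumerate}
\item The ratio of the $i$th smallest eigenvalue of $\overline\Psi S$ to $\lambda_i/(1+\lambda_i)$ lies in $[\omega/C_0,\,4/\omega]$.
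\item It holds that $H\ge1$ and $\omega H/8\le N\le\lceil C_0(1+H)/\omega\rceil$.
\end{enumerate}
\end{cor}

\begin{proof}
The first statement follows from the min--max principle. Vectors in layer $K$ show that $H\ge1$. By~\eqref{eq:sym}, $1-\|E\|_S^2\ge\omega/(C_0(1+H))$, which gives the upper bound on $N$. The schedule of $k$ consecutive cycles is admissible and has $\Lambda/k$ in place of $\Lambda$. Thus $1-\|E^k\|_S^2\le4k/(\omega H)$, which gives the lower bound.
\end{proof}

The rate carries over to the full system~\eqref{eq:system}. If the cycle replaces $\Schur^{-1}$ in the block-triangular preconditioner of~\cite[Sec.~4]{source}, then, with $E$ written in the original variables, the preconditioned matrix $\mathcal{M}$ satisfies
\[
\mathcal{M}=\begin{pmatrix}\I&\mathcal{B}^{-1}\mathcal{C}^T\\0&E-\I\end{pmatrix},\qquad
(\I-\mathcal{M})(\I+\mathcal{M})^k=\begin{pmatrix}0&-\mathcal{B}^{-1}\mathcal{C}^TE^k\\0&(2\I-E)E^k\end{pmatrix}.
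\]
The relative residual after $k+1$ GMRES iterations is therefore at most $\|E\|_S^k$ times a factor that depends on the system but not on $k$.

\section{Dependence on the Tree Depth}

We now estimate $H$ from the two-level factors. It is convenient to write their bound as $\gamma^2\le\sigma=r/(1+r)$ with $r>0$. The relevant quantity is the scalar constant
\begin{equation}\label{eq:hardy}
H_r:=\max_{\varphi\ne0}\frac{\sum_{l=1}^Kr^{-l}\varphi_l^2/n_l}{\sum_{l=1}^Kr^{-l}(\varphi_l-\varphi_{l+1})^2},\qquad\varphi_{K+1}:=0.
\end{equation}

\begin{lem}\label{lem:upper}
If $\gamma^2\le r/(1+r)$, then $H\le(1+r)H_r$.
\end{lem}

\begin{proof}
Let $z=Uv$ and $v_{K+1}=0$. From $U_{l,l}v_l=z_l-U_{l,l+1}v_{l+1}$ and~\eqref{eq:chol},
\[
\|v_l\|\le\sqrt{1+r}\,\|z_l\|+\sqrt r\,\|v_{l+1}\|.
\]
Iterating gives $r^{l/2}\|v_l\|\le\sqrt{1+r}\,\varphi_l$, where $\varphi_l:=\sum_{k\ge l}r^{k/2}\|z_k\|$. For this $\varphi$, the denominator in~\eqref{eq:hardy} is $\|v\|_S^2$ and the numerator is at least $\|v\|_\Lambda^2/(1+r)$.
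\end{proof}

\subsection{Scenario Trees}

If the coupling describes linear dynamics $x_j=C_k^+x_i$ along the arcs, then $r$ can be taken to be the factor by which the quadratic cost may grow in one generation.

\begin{lem}\label{lem:local}
Suppose that $B_i\succ0$, $D_k\succeq0$, and $C_k^-=\I$ for all $i$ and $k$, and that
\[
\sum_{a_k=(i,j)}(C_k^+)^TB_jC_k^+\preceq rB_i
\]
at every inner vertex $i$. Then the Bottom-Up method has $\gamma^2\le r/(1+r)$.
\end{lem}

\begin{proof}
We work in the original variables, where
\[
\|y\|_\Schur^2=\sum_i\|(\mathcal{C}^Ty)_i\|^2_{B_i^{-1}}+\ip{\mathcal{D}y}{y}.
\]
Let $y$ be supported on layer $l$, and put $p:=\sum_{a_k=(i,j)}\|y_k\|^2_{B_j^{-1}}+\ip{\mathcal{D}y}{y}$, the sum running over all arcs of that layer. No arc of level $l-1$ touches the heads of these arcs. Hence $\|y+u\|_\Schur^2\ge p$ for all $u$ supported on level $l-1$.

A matrix and its transpose have the same norm, so the hypothesis at vertex $i$ implies
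\[
\Bigl\|\sum_{a_k=(i,j)}(C_k^+)^Ty_k\Bigr\|^2_{B_i^{-1}}\le r\sum_{a_k=(i,j)}\|y_k\|^2_{B_j^{-1}}.
\]
Thus $\|y\|_\Schur^2\le(1+r)p$, and $1-\gamma_l^2=\min_{y,u}\|y+u\|_\Schur^2/\|y\|_\Schur^2\ge1/(1+r)$.
\end{proof}

Consider now any tree whose root has at least two children and whose leaves all have depth $K$. Assign positive probabilities to the leaves, and let $\pi_i$ be the total probability of the leaves in the subtree rooted at $i$. The \emph{consensus problem with growth factor $r$} has the scalar blocks
\begin{equation}\label{eq:consensus}
B_i=r^{\depth(i)}\pi_i,\qquad C_k^\pm=1,\qquad D_k=0.
\end{equation}
It satisfies Assumption~\ref{ass:spd}, since the incidence matrix $\mathcal{C}$ has full row rank.

\begin{lem}\label{lem:lower}
For problem~\eqref{eq:consensus}, the Bottom-Up method has $\gamma^2\le r/(1+r)$ and $H\ge H_r$. The same matrix $S$, with the same layers, arises from the Top-Down method for a system on a path.
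\end{lem}

\begin{proof}
The bound on $\gamma$ follows from Lemma~\ref{lem:local}. Choose numbers $\chi_j$ for the children of the root with $\sum_j\chi_j\pi_j=0$ and $\sum_j\chi_j^2\pi_j=1$, and let every descendant inherit its number. Then $\sum_{\depth(j)=l}\chi_j^2\pi_j=1$ for $l=1,\dots,K$.

Given $\varphi$, put $y_k:=\chi_j\pi_j\varphi_l$ for each arc $a_k=(i,j)$ with $\depth(j)=l$. The vector $\mathcal{C}^Ty$ vanishes at the root and equals $\chi_j\pi_j(\varphi_{l+1}-\varphi_l)$ at a vertex $j$ of depth $l\ge1$. So $\|y\|_\Schur^2$ is the denominator in~\eqref{eq:hardy}. The restriction of $y$ to layer $l$ has squared $\Schur$-norm at least $r^{-l}\varphi_l^2$, which is the contribution of the heads of its arcs. Hence $H\ge H_r$.

For the last statement, merge all vertices of equal depth into one vertex, and the arcs between two consecutive depths into one arc. This gives a system on a path with the same $\Schur$. When the path is rooted at its other end, the former Bottom-Up layers become its Top-Down layers.
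\end{proof}

\subsection{Thresholds}

We evaluate $H_r$ with the discrete form of Muckenhoupt's criterion for Hardy inequalities~\cite{miclo}. For positive weights $p_d$ and $q_d$, the best constant $c$ in
\[
\sum_{d=1}^Kp_d\psi_d^2\le c\sum_{d=1}^Kq_d(\psi_d-\psi_{d-1})^2,\qquad\psi_0=0,
\]
satisfies $\beta\le c\le4\beta$, where $\beta=\max_a\bigl(\sum_{d\le a}q_d^{-1}\bigr)\bigl(\sum_{d\ge a}p_d\bigr)$.

\begin{thm}\label{thm:depth}
Fix $r>0$, the Bottom-Up or Top-Down method, and either smoother. Among all systems on trees of height $K$ that satisfy Assumptions~\ref{ass:spd} and~\ref{ass:super} and have $\gamma^2\le r/(1+r)$, the largest value of $N$ has the order given in Table~\ref{tab:orders}, up to factors depending only on $r$ and $m$. For the Bottom-Up method, every problem~\eqref{eq:consensus} attains this order.
\end{thm}

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
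& $r<1$ & $r=1$ & $1<r<m$ & $r=m$ & $r>m$\\
\midrule
V-cycle & $1$ & $K$ & $r^K/K$ & $r^K/K$ & $r^K/K$\\
F-cycle & $1$ & $1$ & $r^K/K^2$ & $r^K/K^2$ & $r^K/K^2$\\
W$^{(m)}$-cycle & $1$ & $1$ & $1$ & $K$ & $(r/m)^K$\\
\bottomrule
\end{tabular}
\caption{Worst-case number of cycles needed to halve the squared energy norm of the error, when all two-level factors are at most $r/(1+r)$.}
\label{tab:orders}
\end{table}

\begin{proof}
We have $\omega\ge1-\sqrt{r/(1+r)}$. By Corollary~\ref{cor:rate} and Lemmas~\ref{lem:upper} and~\ref{lem:lower}, the largest $N$ has the order of $H_r$, and this order is attained as stated. Substitute $d=K-l+1$ and write $\nu_d$ for the counts~\eqref{eq:counts}. The criterion above gives $\beta\le H_r\le4\beta$ with
\[
\beta=\max_{1\le a\le K}\Bigl(\sum_{d=1}^ar^{-d}\Bigr)\Bigl(\sum_{d=a}^K\frac{r^d}{\nu_d}\Bigr)\ge1.
\]

If $r<1$, then $\nu_d\ge1$ gives $\beta\le(1-r)^{-2}$.

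If $r=1$, the V-cycle has $\beta=\max_aa\sum_{d=a}^K1/d$. This is at most $K$, and the choice $a=\lceil K/2\rceil$ shows that it is at least $K/4$. The other cycles have $\nu_d\ge d(d+1)/2$, so that $\sum_{d\ge a}1/\nu_d\le2/a$ and $\beta\le2$.

If $r>1$, the first factor in $\beta$ lies between $1/r$ and $1/(r-1)$. Hence $\beta$ has the order of $\sum_{d=1}^Kr^d/\nu_d$. Inserting~\eqref{eq:counts} gives the remaining entries.
\end{proof}

A single small eigenvalue need not slow down a Krylov method. Nevertheless, conjugate gradient acceleration does not move the thresholds.

\begin{cor}\label{cor:threshold}
Let $0<\sigma<1$, and consider all systems, of any height, that satisfy Assumptions~\ref{ass:spd} and~\ref{ass:super} and have $\gamma^2\le\sigma$. Then $N$ is bounded on this class if and only if $\sigma<1/2$ for the V-cycle, $\sigma\le1/2$ for the F-cycle, and $\sigma<m/(m+1)$ for the W$^{(m)}$-cycle. The same holds for the number of conjugate gradient iterations, preconditioned by $\overline\Psi$, needed to halve $\|e\|_S^2$ for every initial error.
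\end{cor}

\begin{proof}
The first statement is Theorem~\ref{thm:depth} with $r=\sigma/(1-\sigma)$. By~\eqref{eq:sym}, the spectrum of $\overline\Psi S$ lies in $(0,1]$. If $H_r$ is bounded in $K$, then so is the condition number, by Corollary~\ref{cor:rate}.

Otherwise, take problem~\eqref{eq:consensus} with $D_k=t\ge0$, and let $\lambda(t)$ be the smallest eigenvalue of $\overline\Psi S$. Then $\lambda(0)\to0$ as $K\to\infty$. For fixed $K$, the function $\lambda$ is continuous and tends to $1$ as $t\to\infty$, because $S\to\I$. Direct sums of these problems on the same tree still satisfy Lemma~\ref{lem:local}, and they transfer to the Top-Down method as in Lemma~\ref{lem:lower}. Their preconditioned spectra can therefore contain any finite subset of $[\lambda(0),1/2]$.

Given $k$, choose the $k+1$ extremal points of the Chebyshev polynomial of degree $k$ on this interval. The worst-case error reduction in $k$ conjugate gradient iterations equals $\min_p\max_\lambda|p(\lambda)|$, where $\lambda$ ranges over the spectrum and $p$ over the polynomials of degree at most $k$ with $p(0)=1$~\cite{greenbaum}. This is at least the corresponding minimum for the whole interval, which tends to $1$ as $\lambda(0)\to0$.
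\end{proof}

\subsection{Complexity}

Both critical columns of Table~\ref{tab:orders} occur for natural weights. We consider the Bottom-Up method with the block-diagonal smoother, and charge each step the number of unknowns in its level.

First, $r=1$ in~\eqref{eq:consensus} weights each vertex by its probability, as in the minimization of an expected cost. Whatever the branching and the probabilities, the V-cycle then has $N=\Theta(K)$ and the F-cycle has $N=\Theta(1)$. On a complete binary tree, one cycle of either type costs $\sum_l2^ln_l=\Theta(2^K)$. The F-cycle is thus cheaper in total by a factor of order $K$.

Second, unit weights $B_i=1$ on a complete binary tree correspond to $r=2$. The V- and F-cycles now need exponentially many iterations. The W-cycle needs $\Theta(K)$ iterations, at a total cost of $\Theta(K^22^K)$.

No admissible schedule has a smaller order of cost for this second problem. If $\|E\|_S^2\le1/2$, the upper bound in Theorem~\ref{thm:main} forces $H\le7$. The test vector of Lemma~\ref{lem:lower} with $\varphi_1=\dots=\varphi_K=1$ gives $H\ge\sum_l2^{K-l}/n_l$. By the Cauchy--Schwarz inequality, the cost is then $\sum_l2^ln_l\ge K^22^K/7$.

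\section{Conclusion}

For a positive definite Schur complement and block-diagonal smoothing, the symmetrized V-, F-, and W-cycles of~\cite{source} are determined up to spectral equivalence by how often they smooth each vertex. This reduces their convergence to a weighted Hardy inequality and gives sharp worst-case thresholds on the two-level factor. At the threshold $1/2$, the weights of the F-cycle are those of the classical Hardy inequality, which is why it remains depth-independent where the V-cycle does not.

Our constants, particularly for the F-cycle, are too large to predict iteration counts on small trees, and their optimal values are open. Further questions concern the intermediate cycles of~\cite{avnat}, Top-Down super-node smoothing with leaves at different depths, and indefinite Schur complements, for which~\cite{source} reports good numerical behavior.

\end{document}
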